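# Which holes can the joint numerical range of quadratic forms over the unit sphere have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A duality gap in minimizing a quadratic form under homogeneous quadratic constraints over the unit sphere comes from the non-convexity of the joint numerical range $\Omega$ of the forms. We ask what topology $\Omega$ can have. For any number $m$ of real forms in $n$ variables, we prove that $\Omega$ is simply connected unless the forms determine every unit vector up to sign, in which case $\Omega$ is a real projective space. In particular, the joint numerical range of finitely many Hermitian matrices is always simply connected. Up to any prescribed dimension there is no other restriction: given a simply connected finite complex $K$ and an integer $r$, some Hermitian range retracts onto a polyhedron homotopy equivalent to $K$, with the same homotopy groups up to dimension $r$. We also prove that $\Omega$ is $j$-connected whenever $n>jm$. For three real forms, $\Omega$ is homotopy equivalent to a possibly empty wedge of 2-spheres if $n\ge3$, and is contractible if $n\ge5$.

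**Keywords** Quadratically constrained quadratic programming · Joint numerical range · Simple connectivity · Homotopy type · Phase retrieval

**Mathematics Subject Classification** 15A60 · 14P25 · 55P15 · 90C20

## 1 Introduction

Let $Q_1,\dots,Q_m$ be real symmetric $n\times n$ matrices. Their joint numerical range is

$$\Omega=\{q(x): x\in\mathbb R^n,\ \|x\|=1\}\subset\mathbb R^m,\qquad q(x)=(x^TQ_1x,\dots,x^TQ_mx).$$

A *Hermitian range* is defined in the same way from Hermitian forms on $\mathbb C^n$. It is the range of real forms in $2n$ variables, so it is a special case.

Our starting point is the problem studied by Nguyen, Nguyen and Sheu [16],

$$\text{(P)}\qquad \min\{x^TQ_0x:\ x^TQ_1x\le0,\ x^TQ_2x\le0,\ \|x\|=1\}.$$

It minimizes $y_0$, subject to $y_1,y_2\le0$, over the range $\Omega\subset\mathbb R^3$ of $Q_0,Q_1,Q_2$. Its SDP relaxation does the same over the convex hull of $\Omega$. Under the Slater condition, a gap between the two is characterized in [16] by *Property J*. Geometrically, Property J produces a supporting plane that meets $\Omega$ in an ellipse. The optimum of the relaxation lies in the open disc inside this ellipse, and that disc is missing from $\Omega$.

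Can this ellipse be the mouth of a tunnel through $\Omega$? More generally, which holes can a joint numerical range have?

Earlier results on the shape of $\Omega$ mostly give conditions that exclude all holes. They include

- convexity for two real forms when $n\ge3$, by Brickman [6];
- convexity for three Hermitian forms when $n\ge3$, by Au-Yeung and Poon [2];
- convexity under conditions on the multiplicity of the largest eigenvalue of the pencil, by Gutkin, Jonckheere and Karow [9];
- star-shapedness for $m$ Hermitian forms when $n\ge\lfloor\frac{m+1}2\rfloor(m+1)^2$, by Li and Poon [14], with extensions in [13].

The topology of the fibres of $q$, which are intersections of quadrics, has also been studied extensively; see [1,12]. To our knowledge, the possible topology of the image has not been determined. The nearest results we know concern geometric joins of finite point sets. Bárány, Holmsen and Karasev [3] showed that these are simply connected, and highly connected, when there are enough sets compared with the dimension. The analogy is that the range of block diagonal matrices is the geometric join of the ranges of the blocks.

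Our basic observation is that $q$ cannot identify two points of projective space without folding the whole line through them onto a segment. In Sect. 2 we deduce that $\Omega$ is either a projective space or simply connected, with no condition on $m$ or $n$ (Theorem 1). We then prove a converse: up to any prescribed dimension, every simply connected finite homotopy type occurs (Theorem 2). In Sect. 3 we show that holes of dimension at most $j$ disappear once $n>jm$ (Theorem 3), and we describe the range belonging to (P) (Theorem 4). Sect. 4 gives examples.

A space is *$j$-connected* if it is path connected and $\pi_1,\dots,\pi_j$ vanish. Homology has integer coefficients. Finitely many compact semialgebraic sets can be triangulated simultaneously [5, Theorem 9.2.1], so we treat pairs of such sets as finite CW pairs. We use standard algebraic topology as in [10].

## 2 $\Omega$ with an arbitrary number of forms

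Since $q(-x)=q(x)$, the map $q$ induces a continuous surjection $\bar q:\mathbb{RP}^{n-1}\to\Omega$.

**Lemma 1** *If two distinct points of $\mathbb{RP}^{n-1}$ have the same image, then $\bar q$ maps the projective line through them onto a segment, possibly a single point.*

**Proof** Let $x,x'$ be independent unit vectors with $q(x)=q(x')=y$, and put $b_i=x^T(Q_i-y_iI)x'$. For $z=sx+tx'$ we have $q(z)-\|z\|^2y=2st\,b$. So the image of the line is a compact connected subset of $y+\mathbb Rb$. □

**Theorem 1** *For any $m$ and $n$, either $\bar q$ is a homeomorphism from $\mathbb{RP}^{n-1}$ onto $\Omega$, or $\Omega$ is simply connected. Every Hermitian range is simply connected.*

**Proof** If $\bar q$ is injective, it is a homeomorphism by compactness. Suppose it is not, and let $\pi:\widetilde\Omega\to\Omega$ be the universal covering.

The fundamental group of $\mathbb{RP}^{n-1}$ is generated by any projective line. By Lemma 1, some line is mapped onto a segment. Hence $\bar q$ is trivial on fundamental groups and has a continuous lift $g:\mathbb{RP}^{n-1}\to\widetilde\Omega$.

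Let $\xi\ne\xi'$ be any two points with $\bar q(\xi)=\bar q(\xi')$. The line $\ell$ through them is mapped onto a segment $J$. The connected set $g(\ell)$ lies in one component of $\pi^{-1}(J)$, and $\pi$ is injective on that component. Therefore $g(\xi)=g(\xi')$.

Since $\bar q$ is a quotient map, it follows that $g=s\circ\bar q$ for a continuous $s:\Omega\to\widetilde\Omega$, and $\pi\circ s$ is the identity. The identity of $\Omega$ thus factors through a simply connected space, so $\pi_1(\Omega)=0$.

For Hermitian forms, $x$ and $ix$ are independent over $\mathbb R$ and have the same image. Hence the second alternative holds. □

Injectivity of $\bar q$ is the *phase retrieval property* of $I,Q_1,\dots,Q_m$; see [11,17]. For $n\ge2$, Theorem 1 says that this property holds exactly when $\Omega$ fails to be simply connected.

Our main theorem is a converse to Theorem 1.

**Theorem 2** *Let $K$ be a simply connected finite CW complex and let $r\ge2$. There is a Hermitian range $\Omega$ containing a polyhedron $L$ such that*

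1. *$L$ is homotopy equivalent to $K$;*
2. *$L$ is a retract of $\Omega$;*
3. *the inclusion $L\subset\Omega$ induces isomorphisms on $\pi_l$ and $H_l$ for all $l\le r$.*

*The size $n$ of the Hermitian matrices can be taken arbitrarily large, and their number less than $4n$.*

The two theorems give the following characterizations.

**Corollary 1** (a) *A nonempty compact polyhedron is homeomorphic to a retract of a Hermitian range if and only if it is simply connected.*

(b) *Abelian groups $G_2,\dots,G_r$ are the groups $\pi_2,\dots,\pi_r$ of a Hermitian range if and only if they are finitely generated. The same holds for $H_2,\dots,H_r$.*

To prove Theorem 2, we place pieces of a model of $K$ disjointly in a projective space and choose forms that glue them together. As in Lemma 1, each gluing forces a family of lines to be folded. These families are parametrized by the intersections of *two* pieces. So it is the pairwise intersections that must be made trivial, while the higher intersections remain free to carry the topology of $K$.

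**Definition 1** An *admissible cover* of a finite simplicial complex $L$ is a family of subcomplexes $L_1,\dots,L_k$ with union $L$ and a common vertex $o$, such that $L_{ij}=L_i\cap L_j$ is contractible for all $i\le j$.

### 2.1 The proof of Theorem 2

We first construct admissible covers. A prime denotes barycentric subdivision, and $v*B$ is the cone over $B$ with a new apex $v$.

**Lemma 2** (a) *Let $A$ be a finite simplicial complex and $T$ a subcomplex containing all its vertices and edges. Then $L=A'\cup(o*T')$ has an admissible cover.*

(b) *Every simply connected finite CW complex is homotopy equivalent to a finite simplicial complex $A$ in which such a $T$ can be chosen contractible.*

**Proof** (a) The simplices of $A'$ are chains of simplices of $A$. For a vertex $v$ of $A$, let $D_v$ consist of the chains all of whose members contain $v$, and set
$$L_v=D_v\cup\big(o*(D_v\cap T')\big).$$
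These subcomplexes cover $L$ and contain $o$.

Take vertices $v,w$, possibly equal. If $\{v,w\}$ is not a simplex of $A$, then $L_v\cap L_w=\{o\}$. Otherwise $\{v,w\}\in T$. Then both $D=D_v\cap D_w$ and $D\cap T'$ are cones with apex the barycentre of $\{v,w\}$. So $L_v\cap L_w=D\cup(o*(D\cap T'))$ is a union of two contractible complexes with contractible intersection, and is contractible.

(b) Call $A$ *good* if it has a contractible subcomplex $T$ containing all vertices and edges. If $A$ is good and $B\subset A$ is a nonempty connected subcomplex, then $A\cup(v*B)$ is good. Indeed, replace $T$ by $T\cup(v*R)$, where $R$ is a spanning tree of $B$.

Up to homotopy, a simply connected finite complex is obtained from a point by attaching finitely many cells of dimension at least two [10, Proposition 4C.1]. A point is good. By simplicial approximation, it therefore suffices to show that attaching a cell to a good $A$, along a simplicial map $f:\Sigma\to A$ from a connected triangulated sphere, gives a good complex up to homotopy.

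We use the simplicial mapping cylinder, as in [10, Theorem 2C.5]. For each simplex $\tau$ of $\Sigma$, in order of increasing dimension, attach the cone
$$C_\tau=b_\tau*B_\tau,\qquad B_\tau=f(\tau)\cup\bigcup_{\eta\subsetneq\tau}C_\eta .$$
By induction $B_\tau$ is contractible, since it arises from the simplex $f(\tau)$ by successively attaching cones over contractible subcomplexes. The resulting complex $A_1$ is thus good, and $A\subset A_1$ is a homotopy equivalence.

The vertices $b_\tau$ span a copy of $\Sigma'$ in $A_1$. Its inclusion is homotopic to $f$, because both maps carry each $\tau$ into the contractible complex $C_\tau$. Attaching a cone over this connected subcomplex gives the required good complex. □

Next we construct the forms. Let $V_1,\dots,V_k\subset\mathbb{CP}^{d-1}$, where $V_i$ is the common zero set of a finite family $\mathcal H_i$ of Hermitian forms. Suppose that all $V_i$ contain a point $[e]$, with $\|e\|=1$. Write
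$$V=\bigcup_iV_i,\qquad V_{ij}=V_i\cap V_j,\qquad \Pi(Y)=Y-(e^*Ye)\,ee^* .$$
For $x=(x_1,\dots,x_k)\in(\mathbb C^d)^k$ define
$$q(x)=\Big(\ \sum_ix_ix_i^*,\quad \big(x_i^*Hx_i\big)_{i,\ H\in\mathcal H_i},\quad \big(\Pi(x_ix_j^*)\big)_{i<j}\ \Big).\tag{1}$$
The real and imaginary parts of the entries of (1) are Hermitian forms. Let $\Omega$ be their range. In this subsection, $\bar q$ denotes the induced map from $\mathbb P=\mathbb{CP}^{dk-1}$ onto $\Omega$.

We embed $\mathbb{CP}^{d-1}\times\mathbb{CP}^{k-1}$ in $\mathbb P$ by $([z],[a])\mapsto[(a_1z,\dots,a_kz)]$. Let $\varepsilon_1,\dots,\varepsilon_k$ be the coordinate points of $\mathbb{CP}^{k-1}$. Let $\ell_{ij}$ be the complex projective line through $\varepsilon_i$ and $\varepsilon_j$, with $\ell_{ii}=\{\varepsilon_i\}$. Put
$$W=\{[e]\}\times\mathbb{CP}^{k-1},\qquad E=W\cup\bigcup_{i\le j}(V_{ij}\times\ell_{ij}).\tag{2}$$
Note that $W$ is a projective subspace of $\mathbb P$.

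**Lemma 3** (a) *If two distinct points of $\mathbb P$ have the same image under $\bar q$, then both lie in $E$.*

(b) *The set $\bar q(E)$ deformation retracts onto $\{(zz^*,0,0):[z]\in V,\ \|z\|=1\}$, which we identify with $V$. The retraction sends $\bar q([z],[a])$ to $[z]$.*

**Proof** (a) Let $x,x'$ be unit vectors, independent over $\mathbb C$, with $q(x)=q(x')$. As is usual in phase retrieval [11], consider $\Delta=xx^*-x'x'^*$. Its column space is the two-dimensional span of $x$ and $x'$. By (1), its $d\times d$ blocks satisfy
$$\sum_i\Delta_{ii}=0,\qquad \operatorname{tr}(H\Delta_{ii})=0\ \ (H\in\mathcal H_i),\qquad \Delta_{ij}\in\mathbb C\,ee^*\ \ (i\ne j).\tag{3}$$
Put $R_i=\Delta_{ii}(e^\perp)$. The off-diagonal blocks vanish on $e^\perp$, so the column space of $\Delta$ contains $R_1\oplus\dots\oplus R_k$. Hence $\sum_i\dim R_i\le2$.

**Case 1** All $R_i$ are zero.

Then $\Delta$ vanishes on $(e^\perp)^k$. As $\Delta$ is Hermitian, its column space lies in $(\mathbb Ce)^k$. So $[x],[x']\in W$.

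**Case 2** Some $R_i$ is nonzero.

By the first equation in (3), $R_j\neq0$ for some $j\ne i$. Thus $R_i$ and $R_j$ are one-dimensional and the other spaces are zero. The same equation now gives $\Delta_{ii}=-\Delta_{jj}$ on $e^\perp$, so $R_i=R_j=\mathbb Cz$ for some $z$.

By dimension, the column space of $\Delta$ equals $R_1\oplus\dots\oplus R_k$. Hence $[x],[x']\in\{[z]\}\times\ell_{ij}$, and $\Delta_{ii},\Delta_{jj}$ are nonzero multiples of $zz^*$. The second condition in (3) gives $[z]\in V_{ij}$.

(b) Let $([z],[a])\in E$, with $z$ and $a$ unit vectors. If $a_i\ne0$, then $[z]\in V_i$. Therefore
$$\bar q([z],[a])=\big(zz^*,\ 0,\ (a_i\bar a_j\,\Pi(zz^*))_{i<j}\big).$$
On $W$ the third component is zero. On $V_{ij}\times\ell_{ij}$ with $i<j$, only the product $a_i\bar a_j$ can be nonzero, and it takes every value of modulus at most $1/2$. Multiplying the third component by $t\in[0,1]$ therefore preserves $\bar q(E)$ and gives the deformation retraction. □

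**Proposition 1** *Let $L$ have an admissible cover and let $r\ge2$. Then $L$ embeds as a retract in a Hermitian range $\Omega$ with $H_l(\Omega,L)=0$ for $l\le r$. The matrices can be taken arbitrarily large.*

**Proof** By adding copies of $\{o\}$ to the cover, we may take $k>r$ and as large as we wish. After a barycentric subdivision, a set of vertices is a simplex of $L_i$ if and only if all its subsets of size one and two are.

*Step 1: replacing $L_i$ by a zero set of Hermitian forms.* We replace each vertex by a sphere, as in the polyhedral joins of toric topology. Let $V$ be the set of real unit vectors $p=(p_v)$, with one block $p_v\in\mathbb R^{r+2}$ for each vertex $v$ of $L$, such that $\{v:p_v\ne0\}$ is a simplex of $L$. Define
$$\rho:V\to L,\qquad \rho(p)=\sum_v\|p_v\|^2\,v,\qquad V_i=\rho^{-1}(L_i).$$
Fix a unit vector $u\in\mathbb R^{r+2}$. The map $\sum t_vv\mapsto(\sqrt{t_v}\,u)_v$ is a section of $\rho$, through which we regard $L$ as a subset of $V$.

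For every subcomplex $B\subset L$,
$$H_l(\rho^{-1}(B),B)=0\qquad(l\le r).\tag{4}$$
If $B$ is a simplex, this holds because $\rho^{-1}(B)$ is a sphere of dimension at least $r+1$. Any other nonempty $B$ is a union of two proper subcomplexes, so (4) follows by induction from the relative Mayer–Vietoris sequence. Since $L_{ij}$ is contractible, (4) gives
$$\widetilde H_l(V_{ij})=0\qquad(l\le r,\ i\le j).\tag{5}$$

Embed $V$ in $\mathbb{CP}^{d-1}$ by $p\mapsto[1:p]$, where $d-1$ is the number of coordinates of $p$. Then $V_i$ is the common zero set of the following Hermitian forms in $z=(z_0,\dots,z_{d-1})$:

- $\operatorname{Im}(z_\alpha\bar z_\beta)$ for all $\alpha,\beta$;
- $|z_0|^2-\sum_{\alpha\ge1}|z_\alpha|^2$;
- $\operatorname{Re}(z_\alpha\bar z_\beta)$ for $\alpha$ in block $v$ and $\beta$ in block $w$, whenever $\{v,w\}\notin L_i$, with $v=w$ allowed.

Indeed, the first family makes $z$ real up to a scalar, the second normalizes $p$, and the third restricts its support. All $V_i$ contain the point $o$, which we take as $[e]$. Define $\Omega$ and $E$ by (1) and (2). Then $L\subset V\subset\Omega$.

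*Step 2: homology.* By Lemma 3(a), $\bar q$ induces a homeomorphism $\mathbb P/E\to\Omega/\bar q(E)$. With Lemma 3(b), this gives
$$H_l(\Omega,V)\cong H_l(\mathbb P,E).\tag{6}$$
Let $E_1=W\cup\bigcup_i(V_i\times\{\varepsilon_i\})$. Distinct lines $\ell_{ij}$ meet only in coordinate points. With $[e]$ as base point, we therefore have
$$E_1/W=\bigvee_iV_i,\qquad E/E_1=\bigvee_{i<j}V_{ij}\wedge\big(\ell_{ij}/\{\varepsilon_i,\varepsilon_j\}\big).$$
By (5) and the Künneth formula, both spaces have zero reduced homology in degrees at most $r$. Hence $H_l(E,W)=0$ for $l\le r$.

Also $H_l(\mathbb P,W)=0$ for $l<2k$. The exact sequence of the triple $(\mathbb P,E,W)$ gives $H_l(\mathbb P,E)=0$ for $l\le r$. Now (4), (6) and the triple $(\Omega,V,L)$ give $H_l(\Omega,L)=0$ for $l\le r$.

*Step 3: the retraction.* Define $g:E\to L$ by $g([z],[a])=\rho([z])$. This map factors through the first projection of
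$$E_0=\big(\{o\}\times\mathbb{CP}^{k-1}\big)\cup\bigcup_{i\le j}(L_{ij}\times\ell_{ij}).$$
For $i<j$, the complex $L_{ij}$ is contractible, so $L_{ij}\times\ell_{ij}$ deformation retracts onto $(\{o\}\times\ell_{ij})\cup(L_{ij}\times\{\varepsilon_i,\varepsilon_j\})$. After these retractions, each $L_i\times\{\varepsilon_i\}$ can be contracted to $(o,\varepsilon_i)$. Thus $E_0$ deformation retracts onto $\{o\}\times\mathbb{CP}^{k-1}$, where the first projection is constant.

It follows that $g$ is null-homotopic. By the homotopy extension property, $g$ extends to a map $G:\mathbb P\to L$. By Lemma 3, $G$ is constant on each fibre of $\bar q$. It therefore descends to a continuous map $\Omega\to L$, which equals $\rho$ on $V$ and is the identity on $L$. □

**Proof of Theorem 2** Choose $A$ and a contractible $T$ by Lemma 2(b), and let $L=A'\cup(o*T')$. Then $L\simeq A\simeq K$. By Lemma 2(a) and Proposition 1, $L$ is a retract of a Hermitian range $\Omega$ with $H_l(\Omega,L)=0$ for $l\le r$.

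Both spaces are simply connected, $\Omega$ by Theorem 1. The relative Hurewicz theorem gives $\pi_l(\Omega,L)=0$ for $l\le r$. So the inclusion is surjective on $\pi_l$ and $H_l$ in these degrees. It is injective because $L$ is a retract.

It remains to reduce the number $m$ of forms. The semialgebraic cone $\{t(y-y'):t\in\mathbb R,\ y,y'\in\Omega\}$ has dimension at most $1+2(2n-2)<4n$. If $m\ge4n$, project $\mathbb R^m$ along a vector outside this cone. The projection is injective on $\Omega$, so it maps $\Omega$ homeomorphically onto the range of $m-1$ Hermitian forms. Repeat until $m<4n$. □

**Proof of Corollary 1** (a) A retract of a simply connected space is simply connected, so necessity follows from Theorem 1. Conversely, let $A$ be simply connected and let $T$ be its 1-skeleton. The inclusion $T\subset A$ is null-homotopic, so $A'\cup(o*T')$ retracts onto $A'$. Apply Lemma 2(a) and Proposition 1.

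(b) A simply connected finite complex has finitely generated homology groups and, by Serre's theorem, finitely generated homotopy groups. For the converse, apply Theorem 2. For homology, take $K$ to be a wedge of Moore spaces. For homotopy, take the $(r+1)$-skeleton of a finite-type model of $\prod_lK(G_l,l)$. □

## 3 $\Omega$ with few forms

We return to $m$ real forms in $n$ variables. Written as real forms, the examples of Theorem 2 have $n>m/2$. The next theorem shows that holes of any fixed dimension disappear once $n/m$ exceeds a constant.

**Theorem 3** *Let $m\ge2$ and $j\ge1$. If $n>jm$, then $\Omega$ is $j$-connected. In particular, $\Omega$ is contractible if $n>m(m-1)$. For Hermitian $n\times n$ matrices, the same holds with $2n$ in place of $n$.*

For fixed $j$, the linear dependence on $m$ cannot be improved. For $j\ge2$, Theorem 2 with $K=S^j$ gives real examples with $\pi_j(\Omega)\ne0$, $n>m/2$ and $n$ arbitrarily large. For $j=1$, see Example 4.

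For the three forms of (P) we can say more. A *cavity* is a bounded component of $\mathbb R^3\setminus\Omega$.

**Theorem 4** *Let $\Omega$ be the range of three real forms $Q_0,Q_1,Q_2$ in $n\ge3$ variables.*

(a) *$\Omega$ is simply connected. It is homotopy equivalent to a wedge of 2-spheres, one for each cavity.*

(b) *If $n\ge5$, then $\Omega$ is star-shaped, and hence contractible. For $n=3$ and $n=4$, cavities can occur.*

Thus, for $n\ge3$, the ellipse given by Property J can always be contracted within $\Omega$.

For Theorem 3 we study the spaces
$$X_k=\{(x_0,\dots,x_k)\in(S^{n-1})^{k+1}:\ q(x_0)=\dots=q(x_k)\}.$$
We pass from these to $\Omega$ by cohomological descent for proper surjections. Basu and Zell [4] used this tool for projections of sets defined by quadratic inequalities. In our setting it reads as follows.

**Lemma 4** [7, Sect. 5.3] *For every field $\mathbb F$ there is a first-quadrant spectral sequence*
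$$E_1^{k,i}=H^i(X_k;\mathbb F)\ \Longrightarrow\ H^{k+i}(\Omega;\mathbb F).$$
*Its first differential is the alternating sum of the maps induced by the $k+2$ projections $X_{k+1}\to X_k$ that omit one vector.*

### 3.1 The proof of Theorem 3

The next lemma follows the pattern of the Morse-theoretic proof of the Lefschetz theorem [15]. Controlling intersections of quadrics by inertia indices is a known method [1,12]. For $X_k$, the required bound on the index holds with no assumption on the matrices.

**Lemma 5** *If $k\ge1$ and $n>km$, then $X_k$ is $(n-km-1)$-connected.*

**Proof** On $M=(S^{n-1})^{k+1}$ define
$$F(x)=\big(q(x_a)-q(x_0)\big)_{a=1}^k\in\mathbb R^{km},\qquad \varphi=\tfrac12\|F\|^2 .$$
Then $X_k=\varphi^{-1}(0)$. Let $x$ be a critical point of $\varphi$ with $\omega=F(x)\ne0$. Put
$$Z_a=\sum_i\omega_{a,i}Q_i\quad(1\le a\le k),\qquad Z_0=-(Z_1+\dots+Z_k).$$
With $\omega$ held fixed, $x$ is a critical point of $\omega\cdot F=\sum_{a=0}^kx_a^TZ_ax_a$. Hence $Z_ax_a=\nu_ax_a$ for some numbers $\nu_a$, and $\sum_a\nu_a=\|\omega\|^2$. Consequently
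$$\sum_{a=0}^k(Z_a-\nu_aI)=-\|\omega\|^2I\prec0.\tag{7}$$

Let $N_a\subset x_a^\perp$ be the span of the eigenvectors of $Z_a-\nu_aI$ with negative eigenvalues. A nonzero vector orthogonal to every $N_a$ would contradict (7). So $\sum_a\dim N_a\ge n$.

The Hessian of $\varphi$ at $x$, on tangent vectors $h=(h_0,\dots,h_k)$, is
$$\|dF_x(h)\|^2+2\sum_ah_a^T(Z_a-\nu_aI)h_a .$$
It is negative definite on $(N_0\oplus\dots\oplus N_k)\cap\ker dF_x$. The image of $dF_x$ is orthogonal to $\omega$, so its rank is at most $km-1$. The Hessian therefore has at least $n-km+1$ negative eigenvalues.

For small $\epsilon>0$, the function $\varphi$ has no critical value in $(0,\epsilon]$, and $X_k\subset\{\varphi\le\epsilon\}$ is a homotopy equivalence [8]. Perturb $\varphi$ away from this sublevel set so that all critical points outside it are nondegenerate. A sufficiently $C^2$-small perturbation preserves the lower bound on the index [15, Sect. 22].

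Up to homotopy, $M$ is thus obtained from $X_k$ by attaching cells of dimension at least $n-km+1$. So $\pi_i(X_k)\cong\pi_i(M)$ for $i\le n-km-1$. These are trivial because $M$ is $(n-2)$-connected. □

Now let $n>jm$. We examine the terms of Lemma 4 with $1\le k+i\le j$.

**Case 1** $i\ge1$.

If $k=0$, then $X_0=S^{n-1}$ and $i\le j\le n-2$, so $E_1^{0,i}=0$. If $k\ge1$, then
$$i\le j-k\le(j-k)m\le n-km-1,$$
so $E_1^{k,i}=0$ by Lemma 5.

**Case 2** $i=0$.

The spaces $X_0,\dots,X_j$ are connected, and $X_{j+1}$ is nonempty. The differential $E_1^{k,0}\to E_1^{k+1,0}$ sends the constant function $1$ to $0$ for even $k$, and to $1$ for odd $k$. Hence $E_2^{k,0}=0$ for $1\le k\le j$.

We conclude that $H^l(\Omega;\mathbb F)=0$ for $1\le l\le j$ and every field $\mathbb F$. The integral homology is finitely generated, so it also vanishes in these degrees. In particular $H_1(\Omega)=0$, and $\Omega$ is not homeomorphic to $\mathbb{RP}^{n-1}$. By Theorem 1 it is simply connected, and by the Hurewicz theorem it is $j$-connected.

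Finally, a compact triangulable subset of $\mathbb R^m$ has no homology in degrees $m$ and higher. For $j=m-1$, Whitehead's theorem therefore shows that $\Omega$ is contractible. □

### 3.2 The proof of Theorem 4

(a) Restrict the forms to a three-dimensional subspace. The traceless symmetric $3\times3$ matrices orthogonal to the three restrictions form a space of dimension at least two. The determinant is an odd function on this space, so it vanishes at some $\Delta\ne0$.

Being singular and traceless, $\Delta$ equals $\lambda(xx^T-x'x'^T)$ with $\lambda\ne0$ and $x,x'$ orthonormal. Then $q(x)=q(x')$, and $\Omega$ is simply connected by Theorem 1.

By Alexander duality, $H_l(\Omega)=0$ for $l\ge3$, and $H_2(\Omega)$ is free with rank equal to the number of cavities. By the Hurewicz theorem, a basis is represented by a map from a wedge of 2-spheres. By Whitehead's theorem, this map is a homotopy equivalence.

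(b) Following an idea of Li and Poon [14], we take the star centre from a subspace on which all the forms are scalar. Since $n\ge5$, the four equations $z^Tz=0$ and $z^TQ_iz=0$ have a nonzero solution in $\mathbb C^n$. Its real and imaginary parts are orthogonal and of equal length. They span a plane $\Lambda$ on which $q(u)=\|u\|^2c$ for a fixed $c\in\mathbb R^3$. Replacing $Q_i$ by $Q_i-c_iI$, we may assume $c=0$.

Let $y=q(x)\ne0$ with $\|x\|=1$. After a linear change of coordinates in $\mathbb R^3$, we may assume that $y$ lies on the axis $y_1=y_2=0$. Let $J$ be the component containing $y$ of the intersection of $\Omega$ with this axis. It is a closed interval, and we must show that $0\in J$.

For $w\in\Lambda^\perp\setminus\{0\}$ and $u\in\Lambda$, put
$$\psi(w,u)=\frac{q(w+u)}{\|w+u\|^2}\in\Omega .$$
The numerator is affine in $u$. Hence $\psi(w,u)\to0$ when $\|u\|\to\infty$ with $w$ bounded. Moreover, $\psi(w,u)$ lies on the axis exactly when $u$ solves a $2\times2$ linear system
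$$A(w)u=b(w),\tag{8}$$
where $A$ is linear and $b$ is continuous in $w$. As $\dim\Lambda^\perp\ge3$, the first row of $A(w)$ vanishes for some $w\ne0$.

Write $x=w_0+u_0$, where $w_0\ne0$ because $y\neq0$. Choose a path $w_t$, $0\le t\le t_1$, in $\Lambda^\perp\setminus\{0\}$ that starts at $w_0$ and stops at the first point where $A(w_t)$ is singular. For $t<t_1$, the solution $u_t$ of (8) is unique and continuous, so $\psi(w_t,u_t)\in J$.

If $u_t$ is unbounded, then $0\in J$. Otherwise let $\bar u$ be a limit point of $u_t$ as $t\to t_1$, taking $\bar u=u_0$ if $t_1=0$. Then $\bar u$ solves (8) at $w_{t_1}$, and $\psi(w_{t_1},\bar u)\in J$. Moving from $\bar u$ to infinity along $\ker A(w_{t_1})$ again gives $0\in J$.

Cavities for $n=3$ and $n=4$ are exhibited in Examples 2 and 3. □

## 4 Examples

**Example 1** The instance with Property J in [16, Example 2] has
$$q(x)=(2.5x_1^2+2x_1x_2+x_2^2+3x_3^2,\ -2x_1x_2,\ -x_1^2+x_2^2).$$
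The circle $x_3=0$ is mapped onto the ellipse
$$(1.75+0.75\cos\theta+\sin\theta,\ -\sin\theta,\ -\cos\theta).$$
Its centre $(1.75,0,0)$ is the optimum of the relaxation and does not lie in $\Omega$. The range is the conical surface over this ellipse with apex $(3,0,0)$. The flat disc is missing, but the ellipse contracts along the cone, in agreement with Theorem 4(a).

**Example 2** Let $n=3$ and $q(x)=(x_2x_3,\ x_3x_1,\ x_1x_2)$, so that $\Omega$ is Steiner's Roman surface. The three coordinate lines of $\mathbb{RP}^2$ are folded onto three segments through the origin. Off these lines $\bar q$ is injective, since $x_1^2=y_2y_3/y_1$ and similarly for the other squares.

The union of the segments is contractible, and the lines cut $\mathbb{RP}^2$ into four triangles. Collapsing the segments shows that $\Omega$ is homotopy equivalent to a wedge of four 2-spheres.

**Example 3** On $\mathbb R^4=\mathbb C^2$, the Hopf map $q(z,w)=(|z|^2-|w|^2,\ 2z\bar w)$ has $\Omega=S^2$. So the condition $n\ge5$ in Theorem 4(b) is sharp. It also shows that a Hermitian range need not be 2-connected.

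**Example 4** Let $q(x)$ list the $m=2n-1$ coefficients of the polynomial $(x_1+x_2t+\dots+x_nt^{n-1})^2$. A real polynomial is determined up to sign by its square, so $\Omega\cong\mathbb{RP}^{n-1}$. The first alternative of Theorem 1 therefore occurs for every $n\ge2$, with $n>m/2$.

## 5 Concluding remarks

Starting from the ellipse behind Property J, we have determined the homotopy types of joint numerical ranges up to any prescribed dimension. They are those of the real projective spaces and of the simply connected finite complexes. When $n>jm$, no hole of dimension at most $j$ remains. These results describe the shape of $\Omega$; they do not estimate the size of the duality gap.

Two questions are not settled here. First, Theorem 2 does not determine the homotopy type of $\Omega$ above dimension $r$, and we do not know whether every simply connected finite complex is homotopy equivalent to a range. Second, we have shown that the bound $n>jm$ has the right order in $m$ for fixed $j$, but we have not determined the best dependence on $j$.
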